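# Describing a Feasible Set So That a Constraint Qualification Holds: A Hölder Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask which closed sets in $\mathbb R^n$ can be written as $F^{-1}(\Lambda)$, with $F$ of class $C^1$ and $\Lambda$ closed, convex and finite-dimensional, so that the Abadie-type or the error bound constraint qualification holds. For mappings with Hölder derivatives, such sets are characterized through their tangent cones. For $n\geqslant3$, all sets that are regular with a given modulus $\omega$ admit a description qualified at every point if and only if $\omega(t)=O(t^\gamma)$ for some $\gamma>0$. For $n\geqslant 3$ and $\omega(t)=t^\gamma$ with $\gamma\leqslant1/5$, the number of components of $F$ needed in the worst case is of order $n/\gamma$. We also show that lower-$C^1$ functions of one variable are amenable, whereas those of two or more variables can be nowhere amenable.

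**Keywords** Constraint qualification · Error bound · Amenable function · Lower-$C^1$ function

**Mathematics Subject Classification** 90C46 · 49J52 · 26B25

## 1 Introduction

In [1], an Abadie-type constraint qualification (ACQ) for the system $F(x)\in\Lambda$ is introduced and compared with the error bound constraint qualification (EBCQ). Under the assumptions of [2, Theorems 2.1 and 2.3], EBCQ implies ACQ, and ACQ yields a multiplier rule. Both conditions depend on the pair $(F,\Lambda)$, and not just on the feasible set $C=F^{-1}(\Lambda)$. When they fail, one would like to know whether the set or only its description is at fault. If $\Lambda$ is arbitrary, the choice $\Lambda=C$ makes the question trivial. We therefore take $F$ of class $C^1$ and $\Lambda$ closed and convex in some $\mathbb R^m$. This class includes nonlinear, second-order cone and semidefinite constraints.

A necessary condition for EBCQ is that $C$ stay close to its tangent cones, with an error controlled by the modulus of continuity of $DF$. Conditions of this kind are studied in [3–5]. For a linear modulus, the converse is classical. Sets of positive reach are regular sublevel sets of semiconvex functions [6], and lower-$C^2$ functions are locally convex functions of $(x,\|x\|^2)$ [7, Chap. 10]. For a general modulus, the known representations are maxima of compact families of $C^1$ functions [8–10], and these amount to an infinite-dimensional $\Lambda$. To our knowledge, it has not been determined when finitely many dimensions suffice. For functions, this is the question whether every lower-$C^1$ function is amenable in the sense of [7, Chap. 10].

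We prove the following.

* For each $\gamma\in(0,1)$, one fixed mapping $F$ describes every closed set that is regular with modulus $t^\gamma$, with EBCQ at all points. This gives intrinsic characterizations of the sets that admit a Hölder smooth description with ACQ or EBCQ (Theorem 2.2 and Corollary 2.3).
* If $n\geqslant 3$ and $\omega$ is not bounded near zero by a multiple of any positive power, then some $\omega$-regular Lipschitz epigraph in $\mathbb R^n$ has no such description. In every $C^1$ description of it, the Lagrange multiplier rule fails at a residual set of boundary points (Theorem 3.3).
* For $n\geqslant3$ and $\gamma\leqslant1/5$, the least $m$ that suffices for all $t^\gamma$-regular sets lies between $n/(150\gamma)$ and $3n/\gamma$ (Theorem 3.4).
* Every lower-$C^1$ function on $\mathbb R^d$ is amenable if and only if $d=1$ (Theorems 2.5 and 3.3).

The construction of $F$ borrows the cyclic reuse of coordinates from Assouad's embedding [11], and its correction term is a paraproduct in the sense of [12]. The alternating blocks in Theorem 2.5 resemble those in [13]. The lower bound is a quantitative use of the fact, basic to Alexandrov's Monge–Ampère measure, that disjoint sets have almost disjoint images under a convex subdifferential.

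## 2 Existence Results

First, we fix the terminology. The closed unit ball is $\mathbb B$, the distance to $C$ is $d_C$, the contingent cone is $T(x;C)$, and $N(w;\Lambda)$ is the normal cone to a convex set. The class $C^{1,\alpha}$ consists of the mappings with a locally $\alpha$-Hölder derivative.

A *description* of dimension $m$ of a nonempty closed set $C\subseteq\mathbb R^n$ is a pair $(F,\Lambda)$, where $F:\mathbb R^n\to\mathbb R^m$ is $C^1$, $\Lambda\subseteq\mathbb R^m$ is closed and convex, and $C=F^{-1}(\Lambda)$. The two qualifications at $\bar x\in C$, with constant $\sigma>0$, read

$$
\begin{aligned}
\text{EBCQ:}\quad& d_C(x)\leqslant\sigma\, d_\Lambda(F(x))&&\text{for all } x \text{ near }\bar x,\\
\text{ACQ:}\quad& d_{T(\bar x;C)}(u)\leqslant\sigma\, d_{T(F(\bar x);\Lambda)}(DF(\bar x)u)&&\text{for all }u\in\mathbb R^n.
\end{aligned}
$$

By [2, Theorem 2.1], EBCQ implies ACQ with the same constant when $F$ is calm at $\bar x$ and $d_\Lambda$ is directionally differentiable at $F(\bar x)$. Both assumptions hold for every description. A *Lagrange multiplier* for an objective $\varphi$ at $x$ is a vector $\lambda\in N(F(x);\Lambda)$ with $\nabla\varphi(x)+DF(x)^{\top}\lambda=0$.

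A *modulus* is a nonzero, continuous, concave, nondecreasing function $\omega$ on $[0,\infty)$ with $\omega(0)=0$. It is *Hölder* if $\omega(t)=O(t^\gamma)$ as $t\downarrow0$ for some $\gamma>0$. We call $C$ *$\omega$-regular at $\bar x$* if, for some $c>0$,

$$
d_{T(x;C)}(y-x)\leqslant c\|y-x\|\,\omega(\|y-x\|)\qquad\text{for all }x,y\in C\text{ near }\bar x. \tag{1}
$$

It is *$\omega$-regular* if this holds at each of its points.

A Lipschitz function $f$ on an open convex set is *$\omega$-semiconvex* if there are $c>0$ and vectors $v_x$ such that

$$
f(y)\geqslant f(x)+\langle v_x,y-x\rangle-c\|y-x\|\,\omega(\|y-x\|)\qquad\text{for all }x,y. \tag{2}
$$

The vectors $v_x$ are then bounded by the Lipschitz constant of $f$. A function is lower-$C^1$ exactly when it is locally $\omega$-semiconvex for some modulus [8, 9].

A finite function is *amenable* at a point if, near that point, it equals $g\circ\Phi$ with $\Phi$ of class $C^1$ and $g$ finite and convex on some $\mathbb R^m$. The definition in [7] allows an extended-valued $g$ under a qualification condition. For a finite function, that condition places the value of $\Phi$ in the interior of $\operatorname{dom}g$, so the two definitions agree.

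Our first result provides a substitute for the mapping $x\mapsto(x,\|x\|^2)$.

**Theorem 2.1** (universal mapping) *Let $0<\alpha<\gamma<1$, let $\ell$ be an integer with $\ell(\gamma-\alpha)>1-\gamma$, and put $m=n(2\ell+1)+1$. There are a $C^{1,\alpha}$ mapping $F:\mathbb R^n\to\mathbb R^m$, whose first $n$ components are $x$, and a continuous mapping $\mu:\mathbb R^n\to\mathbb R^m$ such that*

$$
\langle\mu(x),F(y)-F(x)\rangle\leqslant-\|y-x\|^{1+\gamma}\qquad\text{for all }x,y\in\mathbb R^n. \tag{3}
$$

*In particular, $DF(x)^{\top}\mu(x)=0$.*

**Proof** Put $\beta=\gamma-\alpha$ and $r_j=q^{-j}$ for $j\geqslant0$, where $q\geqslant2$ is chosen below. Give $\mathbb C^\ell=\mathbb R^{2\ell}$ its real inner product, and let $\mathbf e_j$ be the standard basis vector of $\mathbb C^\ell$ with index $j$ modulo $\ell$. For $t\in\mathbb R$, define

$$
a_j(t)=r_j^{\beta}e^{\mathrm it/r_j}\mathbf e_j,\qquad G_j(t)=r_j^{1+\alpha}e^{\mathrm it/r_j}\mathbf e_j,
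$$

$$
a=\sum_ja_j,\qquad G=\sum_jG_j,\qquad H(t)=-t^2-\sum_j\sum_{k<j}\langle a_k(t),G_j(t)\rangle .
$$

The function $a$ is bounded and continuous. For $l=0,1,2$, the $l$th derivatives of $G_j$ and of $\sum_{k<j}\langle a_k,G_j\rangle$ are $O(r_j^{1+\alpha-l})$. Since $\sum_j\min\{r_j^\alpha,\tau r_j^{\alpha-1}\}=O(\tau^\alpha)$, both $G$ and $H$ are $C^{1,\alpha}$.

Fix $s\ne t$, put $\tau=|t-s|$, and write $R[u]=u(t)-u(s)-u'(s)(t-s)$. For $\phi_s=\langle a(s),G(\cdot)\rangle+H$, we have

$$
\begin{aligned}
R[\phi_s]={}&-\tau^2-\sum_jr_j^{1+\gamma}\bigl(1-\cos(\tau/r_j)\bigr)\\
&+\sum_{k>j}\langle a_k(s),R[G_j]\rangle+\sum_{k<j}R\bigl[\langle a_k(s)-a_k(\cdot),G_j(\cdot)\rangle\bigr].
\end{aligned} \tag{4}
$$

The first line of (4) is at most $-q^{\gamma-1}\tau^{1+\gamma}/3$. For $\tau>1$, this follows from the term $-\tau^2$. For $\tau\leqslant1$, take the index $j$ with $r_j/q<\tau\leqslant r_j$ and use $1-\cos u\geqslant u^2/3$ on $[0,1]$.

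Next, we estimate the second line. Its terms vanish unless $\ell$ divides $k-j$. Put $\theta_j=\min\{\tau/r_j,\tau^2/r_j^2\}$. Since $\|R[G_j]\|\leqslant2r_j^{1+\alpha}\theta_j$, a term with $k>j$ has absolute value at most

$$2q^{-(k-j)\beta}r_j^{1+\gamma}\theta_j.$$

A term with $k<j$ equals

$$
-\langle a_k(t)-a_k(s),G_j(t)-G_j(s)\rangle-\langle R[a_k],G_j(s)\rangle .
$$

Here $\|a_k(t)-a_k(s)\|\leqslant r_k^{\beta-1}\tau$ and $\|G_j(t)-G_j(s)\|\leqslant r_j^{1+\alpha}\min\{2,\tau/r_j\}$. Moreover, $\|R[a_k]\|\leqslant2r_k^{\beta-1}r_j\theta_j$, because $r_k\geqslant r_j$. Thus this term has absolute value at most

$$4q^{-(j-k)(1-\beta)}r_j^{1+\gamma}\theta_j.$$

Finally,

$$
\sum_jr_j^{1+\gamma}\theta_j=\tau^2\sum_{r_j\geqslant\tau}r_j^{\gamma-1}+\tau\sum_{r_j<\tau}r_j^\gamma\leqslant\Bigl(\frac1{1-2^{\gamma-1}}+\frac1{1-2^{-\gamma}}\Bigr)\tau^{1+\gamma}.
$$

Hence the second line of (4) is at most $c_0q^{-\nu}\tau^{1+\gamma}$, where $\nu=\ell\min\{\beta,1-\beta\}$ and $c_0$ does not depend on $q$. Since $\nu>1-\gamma$, a sufficiently large $q$ gives

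$$R[\phi_s]\leqslant-\kappa\tau^{1+\gamma},\qquad \kappa=q^{\gamma-1}/6.$$

Now put

$$
F(x)=\Bigl(x,\,G(x_1),\dots,G(x_n),\,\sum_iH(x_i)\Bigr),
$$

$$
\mu(x)=\kappa^{-1}\bigl(-\phi_{x_1}'(x_1),\dots,-\phi_{x_n}'(x_n),\,a(x_1),\dots,a(x_n),\,1\bigr).
$$

The left side of (3) is at most $-\sum_i|y_i-x_i|^{1+\gamma}\leqslant-\|y-x\|^{1+\gamma}$. The last assertion holds because $\langle\mu(x),F(\cdot)\rangle$ attains its maximum at $x$. □

In what follows, this one mapping is used to describe all closed sets.

**Theorem 2.2** (canonical description) *Let $\gamma$ and $F$ be as in Theorem 2.1. Let $C\subseteq\mathbb R^n$ be nonempty and closed, and put $\Lambda=\operatorname{cl}\operatorname{conv}F(C)$.*

*(i) The pair $(F,\Lambda)$ is a description of $C$, and every local minimizer on $C$ of a $C^{1,\gamma}$ objective has a Lagrange multiplier.*

*(ii) ACQ holds at $\bar x\in C$ if $T(\bar x;C)$ is convex and*

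$$
d_{T(\bar x;C)}(y-\bar x)=O(\|y-\bar x\|^{1+\gamma})\qquad\text{as }y\to\bar x,\ y\in C. \tag{5}
$$

*(iii) EBCQ holds at $\bar x\in C$ if $C$ is $t^\gamma$-regular at $\bar x$.*

*Moreover, every $t^\gamma$-semiconvex function on an open ball of $\mathbb R^n$ equals $g\circ F$ there, for a convex Lipschitz function $g$ on $\mathbb R^m$.*

**Proof** If $x\notin C$, then (3) gives $\langle\mu(x),w-F(x)\rangle\leqslant-d_C(x)^{1+\gamma}<0$ for all $w\in\Lambda$. Hence $F(x)\notin\Lambda$, and so $C=F^{-1}(\Lambda)$.

Suppose that $x\in C$, $\|v\|\leqslant1$ and

$$
\langle v,y-x\rangle\leqslant c\|y-x\|^{1+\gamma}\qquad\text{for }y\in C\cap(x+\rho\mathbb B). \tag{6}
$$

With $c'=\max\{c,\rho^{-\gamma}\}$ in place of $c$, this inequality holds on all of $C$. It follows from (3) that

$$
\lambda:=(v,0)+c'\mu(x)\in N(F(x);\Lambda),\qquad DF(x)^{\top}\lambda=v. \tag{7}
$$

At a local minimizer $x$ of a $C^{1,\gamma}$ function $\varphi$, a positive multiple of $-\nabla\varphi(x)$ satisfies (6). This proves (i).

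For (ii), put $T=T(\bar x;C)$. Every $v\in T^\circ\cap\mathbb B$ satisfies $\langle v,\cdot\rangle\leqslant d_T$. By (5), it satisfies (6) at $\bar x$, with $c$ and $\rho$ independent of $v$. So the vectors $\lambda$ in (7) are bounded by some $\sigma$, and

$$
\langle v,u\rangle=\langle\lambda,DF(\bar x)u\rangle\leqslant\sigma\, d_{T(F(\bar x);\Lambda)}(DF(\bar x)u).
$$

Since $T$ is a closed convex cone, the maximum of the left side over $v\in T^\circ\cap\mathbb B$ is $d_T(u)$.

For (iii), let $z\notin C$ be near $\bar x$, let $x$ be a nearest point of $C$ to $z$, and put $v=(z-x)/\|z-x\|$. Then $v\in T(x;C)^\circ$, so (1) gives (6) with constants independent of $z$. The vectors $\lambda$ in (7) are therefore bounded by some $L$. For $z$ close enough to $\bar x$, we get

$$
L\,d_\Lambda(F(z))\geqslant\langle\lambda,F(z)-F(x)\rangle\geqslant\|z-x\|-O(\|z-x\|^{1+\alpha})\geqslant\tfrac12d_C(z).
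$$

Finally, let $f$ satisfy (2) on a ball $U$ with $\omega(t)=t^\gamma$. The vectors $\lambda_x=(v_x,0)+c\mu(x)$, $x\in U$, are bounded, and $f(y)\geqslant f(x)+\langle\lambda_x,F(y)-F(x)\rangle$. Hence we may take

$$g(w)=\sup_{x\in U}\{f(x)+\langle\lambda_x,w-F(x)\rangle\}.\qquad □$$

These sufficient conditions are also necessary, up to the value of the exponent.

**Corollary 2.3** *Let $C\subseteq\mathbb R^n$ be closed and $\bar x\in C$.*

*(i) $C$ has a description of class $C^{1,\alpha}$, for some $\alpha>0$, with ACQ at $\bar x$ if and only if $T(\bar x;C)$ is convex and (5) holds for some $\gamma\in(0,1)$.*

*(ii) $C$ has a description of class $C^{1,\alpha}$, for some $\alpha>0$, with EBCQ at $\bar x$ if and only if $C$ is $t^\gamma$-regular at $\bar x$ for some $\gamma\in(0,1)$.*

**Proof** Sufficiency follows from Theorem 2.2. Conversely, let ACQ hold at $x\in C$ with constant $\sigma$. Then $T(x;C)=DF(x)^{-1}T(F(x);\Lambda)$, which is convex. For $y\in C$, we have $F(y)-F(x)\in T(F(x);\Lambda)$, and thus

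$$
d_{T(x;C)}(y-x)\leqslant\sigma\|F(y)-F(x)-DF(x)(y-x)\|.
$$

Taking $x=\bar x$ proves (i). If EBCQ holds at $\bar x$, it holds with the same $\sigma$ at all nearby $x\in C$. By [2, Theorem 2.1], so does ACQ, and the same inequality proves (ii). □

The loss from $\gamma$ to $\alpha<\gamma$ in the last assertion of Theorem 2.2 cannot be avoided.

**Example 2.4** Let $0<\gamma<1$, $r_j=2^{-j}$ and $f(t)=\sum_{j\geqslant0}r_j^{1+\gamma}|\sin(\pi t/r_j)|$. This is the maximum, over all choices of signs, of functions with uniformly $\gamma$-Hölder derivatives. So $f$ is $t^\gamma$-semiconvex.

Suppose that $f=g\circ\Phi$ on a nondegenerate compact interval, where $g$ is finite and convex on $\mathbb R^m$ and $\Phi'$ is $\gamma$-Hölder with constant $M>0$. Cover the subgradients of $g$ along $\Phi$ by finitely many closed balls of radius $1/M$. For one of them, with center $\lambda_0$, the closed set of points $t$ such that $\partial g(\Phi(t))$ meets the ball contains an interval. On this interval, $u=f-\langle\lambda_0,\Phi\rangle$ satisfies (2) with $c=1$ and $\omega(t)=t^\gamma$.

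Hence $u'$ decreases by at most $2r_j^\gamma$ between consecutive multiples of $r_j$, while it jumps up by at least $2\pi r_j^\gamma$ at each multiple. Its total increase is therefore at least of order $r_j^{\gamma-1}$. As $j\to\infty$, this contradicts the boundedness of $u'$.

For functions of one variable, amenability requires no condition on the modulus.

**Theorem 2.5** *Every lower-$C^1$ function on an open interval is amenable at every point, with $m=4$.*

**Proof** Let (2) hold near a compact interval $I$. Then $v_t-v_s\geqslant-2c\,\omega(t-s)$ for $s<t$. Thus $v$ has one-sided limits everywhere, its jumps $a(t)$ are nonnegative, and only finitely many jumps in $I$ exceed a given positive number. Also, $f'=v$ almost everywhere.

Choose $\varepsilon_1>\varepsilon_2>0$ with $a\leqslant\varepsilon_1$ on $I$, and put $G_{-1}=G_0=1$ and $Z_{-1}=Z_0=\emptyset$. Given $\varepsilon_j$ and $\varepsilon_{j+1}$, let

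$$
b_j=\sqrt{\varepsilon_j},\qquad T_j=\{t\in\operatorname{int}I:\varepsilon_{j+1}<a(t)\leqslant\varepsilon_j\},\qquad Z_j=Z_{j-2}\cup T_j .
$$

We construct a smooth function $G_j$ on $I$, with zero set $Z_j$, such that

$$
G_j'=0\text{ on }Z_{j-2},\qquad |G_j'|=\frac a{2b_j}\text{ on }T_j,\qquad |G_j|\leqslant\tfrac14|G_{j-2}|,\qquad|G_j'|\leqslant b_j .
$$

To do so, take a smooth $V$ with zero set $T_j$ and $|V'|=a/(2b_jG_{j-2}^2)$ on $T_j$, and put $G_j=G_{j-2}^2\,\eta\tanh(V/\eta)$. The first two conditions are immediate. The other two hold for small $\eta>0$, since $\limsup_{\eta\downarrow0}\max_I|G_j'|\leqslant b_j/2$. Then choose $0<\varepsilon_{j+2}<\varepsilon_{j+1}/4$ so that

$$
\sqrt{\varepsilon_{j+2}}\sum_{i=1}^j\max_I|G_i''|\leqslant2^{-j}. \tag{8}
$$

For $j\geqslant1$, the function $U_j=G_j+G_{j+2}+G_{j+4}+\cdots$ is $C^1$. Since $|U_j-G_j|\leqslant|G_j|/3$, its zero set is $Z_j$, and $U_j'=G_j'$ there. Hence $b_j|U_j|$ is $C^1$ off $T_j$, and its derivative jumps by $a(t)$ at each $t\in T_j$. The series of these derivatives converges uniformly. So the derivative of the Lipschitz function

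$$H=f-\sum_jb_j|U_j|$$

has equal one-sided limits at every interior point of $I$. Thus $H$ is $C^1$ on $\operatorname{int}I$.

Let $\pi(j)\in\{1,2\}$ have the parity of $j$. The function $V_j=U_{\pi(j)}-U_j$ is a finite sum of functions $G_i$ with $1\leqslant i\leqslant j-2$. By (8), $K=\sum_jb_j\max_I|V_j''|$ is finite. Therefore

$$
g(t,z_1,z_2,z_3)=\sum_jb_j|z_{\pi(j)}-V_j(t)|+Kt^2+z_3
$$

is convex and Lipschitz on $I\times\mathbb R^3$, and it extends to a finite convex function on $\mathbb R^4$. On $I$, we have $f(t)=g\bigl(t,U_1(t),U_2(t),H(t)-Kt^2\bigr)$. □

## 3 Nonexistence Results

We now show that the Hölder condition cannot be weakened in higher dimensions. Call $f$ *$m$-composite at $p_0$* if $f=g\circ\Phi$ near $p_0$, where $g:\mathbb R^m\to\mathbb R$ is convex and $\Phi$ is strictly differentiable at $p_0$. The latter means that the Lipschitz constant of $\Phi-D\Phi(p_0)$ on $p_0+\rho\mathbb B$ tends to zero with $\rho$. For a positive integer $J$, consider the condition

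$$
\omega(N^{-5J})\geqslant1/N\qquad\text{for infinitely many positive integers }N. \tag{9}
$$

The function in the next lemma has kinks that oscillate at $J$ different scales. At each scale, the oscillation forces a fixed loss in the volume of the subgradients of $g$ that remain available for the finer scales.

**Lemma 3.1** *Let $k,J\geqslant1$, and let $\omega$ satisfy (9). There is a Lipschitz $\omega$-semiconvex function $f_0$ on $\mathbb R^{k+1}$ with the following property. If $h$ differs from a linear function by a $\frac18$-Lipschitz function near $0$, and $f_0+h$ is $m$-composite at $0$, then $5m\geqslant kJ$.*

**Proof** *Step 1: the function.* Choose an infinite set $\mathcal N$ of integers as in (9), each at least twice the previous one, with $N^5\geqslant3k+1$. For $N\in\mathcal N$, put

$$r_j=N^{-5j},\qquad\delta_j=r_j/N,\qquad I_N=[2r_1,3r_1].$$

Let $\chi_j$ be a smooth function equal to $1$ on $I_N$ and to $0$ at distance at least $r_j$ from $I_N$, whose $l$th derivative is $O(r_j^{-l})$ for $l=0,1,2$. For $1\leqslant i\leqslant k$ and $1\leqslant j\leqslant J$, set

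$$
\zeta^N_{ij}(t)=\delta_j\Bigl(3i+\sin^2\frac{\pi t}{2r_j}\Bigr)\chi_j(t),\qquad\zeta_{ij}=\sum_{N\in\mathcal N}\zeta_{ij}^N .
$$

The first two derivatives of $\zeta^N_{ij}$ are $O(1/N)$ and $O(1/(Nr_J))$, with constants depending only on $k$. By (9), and since $\omega$ is concave and nondecreasing,

$$N^{-1}\min\{1,\tau/r_J\}\leqslant\omega(\tau)\qquad\text{for all }\tau\geqslant0.$$

The supports lie in the intervals $[r_1,4r_1]$, which are disjoint for different $N$. Hence $\zeta_{ij}$ is $C^1$, and its derivative is bounded and has modulus of continuity $O(\omega)$. It follows that

$$
f_0(x,z)=\sum_{i=1}^k\sum_{j=1}^J\max\{z-\zeta_{ij}(x_i),0\},\qquad(x,z)\in\mathbb R^k\times\mathbb R,
$$

is Lipschitz and $\omega$-semiconvex.

Fix $N\in\mathcal N$. For a function $u$ of $z$, write

$$
\Delta_{ij}u=u((3i+1)\delta_j)-2u(3i\delta_j)+u((3i-1)\delta_j).
$$

For $u(z)=\max\{z-\zeta,0\}$, this equals $\max\{\delta_j-|\zeta-3i\delta_j|,0\}$. If $x\in I_N^k$, then every $\zeta_{i'j'}(x_{i'})$ with $(i',j')\neq(i,j)$ is at distance at least $\delta_j$ from $3i\delta_j$. Consequently,

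$$
\Delta_{ij}f_0(x,\cdot)=\delta_j\cos^2\frac{\pi x_i}{2r_j}\qquad\text{for }x\in I_N^k. \tag{10}
$$

*Step 2: passage to the convex function.* Let $f_0+h=g\circ\Phi$ near $0$, as in the definition. Let $L$ bound the subgradients of $g$ on $\Phi(0)+\mathbb B$. From now on, $N\in\mathcal N$ is sufficiently large. In particular, all arguments of $g$ below lie in this ball. Put

$$
w(x)=\Phi(x,0),\qquad e=D\Phi(0)(0,1),\qquad\Psi_{ij}(w)=\Delta_{ij}[z\mapsto g(w+ze)].
$$

Strict differentiability gives $\|\Phi(x,z)-w(x)-ze\|\leqslant\eta_Nz$ for $x\in I_N^k$ and $0\leqslant z\leqslant(3k+1)\delta_1$, where $\eta_N\to0$. Also, $|\Delta_{ij}h(x,\cdot)|\leqslant\delta_j/4$. Thus (10) yields

$$
\Bigl|\Psi_{ij}(w(x))-\delta_j\cos^2\frac{\pi x_i}{2r_j}\Bigr|\leqslant\frac{\delta_j}4+4L(3k+1)\eta_N\delta_j\leqslant\frac{3\delta_j}8. \tag{11}
$$

For $1\leqslant j\leqslant J+1$, a *cube of level $j$* is a closed cube of the grid $r_j\mathbb Z^k$, of side $r_j$, contained in $I_N^k$. For such a cube $Q$, define the compact convex sets

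$$
W_Q=\operatorname{conv}w(Q)+r_j\mathbb B,\qquad K_Q=\operatorname{conv}\partial g(W_Q)+N^{-5}\mathbb B .
$$

Both sets decrease when $Q$ is replaced by a subcube. We have $K_Q\subseteq(L+1)\mathbb B$. Since $\Phi$ is Lipschitz near $0$, we also have $\operatorname{diam}W_Q\leqslant Mr_j$, with $M$ independent of $N$, $j$ and $Q$.

*Step 3: loss of volume.* We claim that each cube $Q$ of level $j\leqslant J$ contains a cube $Q'$ of level $j+1$ with

$$
\operatorname{vol}K_{Q'}\leqslant2^mN^{-k}\operatorname{vol}K_Q. \tag{12}
$$

On the two faces of $Q$ orthogonal to the $i$th axis, the squared cosine in (11) equals $0$ and $1$. So $\Psi_{ij}\circ w$ is at most $3\delta_j/8$ on one face and at least $5\delta_j/8$ on the other. By the Poincaré–Miranda theorem, the image of $Q$ under $(\Psi_{ij}\circ w)_{i=1}^k$ contains $[3\delta_j/8,5\delta_j/8]^k$.

Choose preimages $x^a\in Q$, $1\leqslant a\leqslant N^k$, of points of a grid of spacing $\delta_j/(4N)$ in this cube, and put $w_a=w(x^a)$. Then

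$$
\max_i|\Psi_{ij}(w_b)-\Psi_{ij}(w_a)|\geqslant\frac{r_j}{4N^2}\qquad\text{for }a\ne b. \tag{13}
$$

Let $Q_a\subseteq Q$ be a cube of level $j+1$ containing $x^a$.

By John's ellipsoid theorem, there are a point $\xi_0$ and a symmetric positive definite matrix $S$ such that

$$\xi_0+S\mathbb B\subseteq K_Q\subseteq\xi_0+mS\mathbb B.$$

In particular, $\|S\|\leqslant L+1$.

Fix $a\ne b$ and put $u=w_b-w_a$. For $0\leqslant z\leqslant(3k+1)\delta_j$, the segment from $w_a+ze$ to $w_b+ze$ lies in $W_Q$, provided that $N\geqslant(3k+1)\|e\|$. By the mean value theorem, $g(w_b+ze)-g(w_a+ze)=\langle\xi,u\rangle$ for some $\xi\in K_Q$. This number is within $m\|Su\|$ of $\langle\xi_0,u\rangle$. The coefficients $1,-2,1$ of $\Delta_{ij}$ sum to zero, so the left side of (13) is at most $4m\|Su\|$. Therefore

$$
\|Su\|\geqslant\frac{r_j}{16mN^2}. \tag{14}
$$

Next, let $\xi\in\partial g(y)$ and $\xi'\in\partial g(y')$, where $y\in W_{Q_a}$ and $y'\in W_{Q_b}$. We have $\langle\xi'-\xi,y'-y\rangle\geqslant0$ and $\|y'-y-u\|\leqslant2Mr_{j+1}$. Hence $\langle\xi'-\xi,u\rangle\geqslant-4LMr_{j+1}$. Taking convex hulls, adding the balls $N^{-5}\mathbb B$ and using $\|u\|\leqslant Mr_j$, we obtain

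$$
\langle\xi'-\xi,u\rangle\geqslant-\frac{(4L+2)Mr_j}{N^5}\qquad\text{for all }\xi\in K_{Q_a},\ \xi'\in K_{Q_b}. \tag{15}
$$

Now put

$$
t_a=\frac{S^2(w_a-w_1)}{(L+1)Mr_j}\in S\mathbb B .
$$

By (14),

$$
\langle t_b-t_a,u\rangle=\frac{\|Su\|^2}{(L+1)Mr_j}\geqslant\frac{r_j}{256\,m^2(L+1)MN^4}.
$$

For large $N$, this exceeds the loss in (15). So the functional $\langle\cdot,u\rangle$ strictly separates $K_{Q_a}+t_a$ from $K_{Q_b}+t_b$. The $N^k$ sets $K_{Q_a}+t_a$ are thus pairwise disjoint. They all lie in $K_Q+S\mathbb B\subseteq2K_Q-\xi_0$, and the last set has volume $2^m\operatorname{vol}K_Q$. This proves (12).

*Step 4: iteration.* Apply (12) $J$ times, starting from $I_N^k$. Every $K_Q$ contains a ball of radius $N^{-5}$ and lies in $(L+1)\mathbb B$. Hence

$$
N^{-5m}\leqslant2^{mJ}N^{-kJ}(L+1)^m .
$$

Letting $N\to\infty$ in $\mathcal N$, we conclude that $kJ\leqslant5m$. □

Since the lemma tolerates small Lipschitz perturbations, the obstruction can be spread over a dense set. Let $n\geqslant3$, and let $X_\omega$ be the set of $1$-Lipschitz functions on $\mathbb R^{n-1}$ that satisfy (2) with $c=1$. This set is convex. It is complete in the metric $|f(0)-\tilde f(0)|+\operatorname{Lip}(f-\tilde f)$, because the vectors $v_x$ are bounded and (2) passes to the limit. Call a positive integer $m$ *excluded* if (9) holds for some $J$ with $(n-2)J>5m$. We write $\partial_nF$ for the partial derivative in the last variable.

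**Theorem 3.2** (generic degeneracy) *Let $n\geqslant3$. Every $f$ in a residual subset of $X_\omega$ has the following properties for each excluded $m$.*

*(i) The points at which $f$ is not $m$-composite are dense in $\mathbb R^{n-1}$.*

*(ii) Let $P\subseteq\mathbb R^{n-1}$ be open. Let $F$ be a $C^1$ mapping into $\mathbb R^m$, defined near the graph of $f|_P$, which maps this graph into a closed convex set $\Lambda$. Then, for all $p$ in a residual subset of $P$,*

$$
-\partial_nF(x)\in T(F(x);\Lambda),\qquad\text{where }x=(p,f(p)). \tag{16}
$$

**Proof** (i) First, a function $f\in X_\omega$ is strictly differentiable at each point $p_0$ where it is differentiable. Indeed, every cluster point of $v_p$ as $p\to p_0$ satisfies (2) at $p_0$, so it equals $\nabla f(p_0)$. It then suffices to apply (2) to a pair of nearby points in both orders.

Fix an excluded $m$ and an open ball $U$. Take $f_0$ from Lemma 3.1 with $k=n-2$ and $kJ>5m$, and choose $a>0$ with $af_0\in X_\omega$. Given $f\in X_\omega$, Rademacher's theorem provides a point $p_0\in U$ where $f$ is differentiable. For $0<\tau<1$, the functions

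$$f_\tau=(1-\tau)f+\tau af_0(\cdot-p_0)$$

belong to $X_\omega$, and they tend to $f$ as $\tau\downarrow0$.

If $\operatorname{Lip}(\tilde f-f_\tau)<\tau a/16$, then $h=\tilde f(p_0+\cdot)/(\tau a)-f_0$ differs from a linear function by a $\frac18$-Lipschitz function near $0$. By Lemma 3.1, $\tilde f$ is not $m$-composite at $p_0$. So the functions that fail to be $m$-composite at some point of $U$ contain a dense open subset of $X_\omega$. Intersecting these subsets over all excluded $m$ and all rational balls $U$ proves (i).

(ii) Let $f$ satisfy (i). For a positive integer $L$, let $E_L$ be the set of $p\in P$ for which, with $x=(p,f(p))$, there is a vector $\lambda_p$ such that

$$
\lambda_p\in N(F(x);\Lambda),\qquad\|\lambda_p\|\leqslant L,\qquad\langle\lambda_p,\partial_nF(x)\rangle=-1 .
$$

These sets are closed in $P$, and (16) holds outside their union. It remains to show that they have empty interior.

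Suppose that $p_0\in\operatorname{int}E_L$. Put $x_0=(p_0,f(p_0))$ and

$$\Phi(p)=F(p,f(p))-f(p)\,\partial_nF(x_0).$$

Then $\Phi(p)=DF(x_0)(p,0)+R(p,f(p))$, where $R=F-DF(x_0)$ is $C^1$ and $DR(x_0)=0$. As $f$ is Lipschitz, $\Phi$ is strictly differentiable at $p_0$.

For $p$ near $p_0$, we have $\theta_p:=-\langle\lambda_p,\partial_nF(x_0)\rangle\geqslant1/2$. The inequality $\langle\lambda_p,F(q,f(q))-F(p,f(p))\rangle\leqslant0$, valid for $q\in P$, becomes

$$
f(q)\geqslant f(p)+\langle\lambda_p/\theta_p,\Phi(q)-\Phi(p)\rangle .
$$

Let $g(w)$ be the supremum of $f(p)+\langle\lambda_p/\theta_p,w-\Phi(p)\rangle$ over $p$ in a small ball around $p_0$. Then $g$ is convex and $2L$-Lipschitz, and $f=g\circ\Phi$ on that ball. Thus $f$ is $m$-composite at every point of $\operatorname{int}E_L$, contrary to (i). □

Combining this result with Section 2, we obtain the exact threshold.

**Theorem 3.3** (Hölder threshold) *Let $n\geqslant3$, and let $\omega$ be a modulus. The following are equivalent.*

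*(a) The modulus $\omega$ is Hölder.*

*(b) Every nonempty closed $\omega$-regular set in $\mathbb R^n$ has a description with EBCQ at all its points.*

*(c) Every such set has a description with ACQ at all its points.*

*(d) Every such set has a description in which each local minimizer of each $C^1$ objective has a Lagrange multiplier.*

*(e) Every $\omega$-semiconvex function on $\mathbb R^{n-1}$ is amenable at every point.*

*If $\omega$ is not Hölder, then every $f$ in a residual subset of $X_\omega$ is nowhere amenable. In each description of its epigraph, there is a residual set of boundary points at which EBCQ and ACQ fail, and each of which minimizes a $C^1$ objective without a Lagrange multiplier.*

**Proof** By Theorem 2.2, (a) implies (b) and (e). By [2, Theorem 2.1], (b) implies (c). If ACQ holds at a local minimizer $x$ of $\varphi$, then

$$
\langle-\nabla\varphi(x),u\rangle\leqslant\sigma\|\nabla\varphi(x)\|\,d_{T(F(x);\Lambda)}(DF(x)u)\qquad\text{for all }u.
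$$

The chain rule of convex analysis then gives a multiplier. So (c) implies (d).

Now let $\omega$ not be Hölder. If (9) failed for some $J$, then for all large $N$ and $(N+1)^{-5J}\leqslant t\leqslant N^{-5J}$ we would have $\omega(t)<1/N\leqslant2t^{1/(5J)}$, which is impossible. Thus every $m$ is excluded. Let $f$ be as in Theorem 3.2. By part (i) of that theorem, $f$ is nowhere amenable, so (e) fails.

We check that $C=\operatorname{epi}f$ is $\omega$-regular. Given $p,q\in\mathbb R^{n-1}$, put $E=\|q-p\|\,\omega(\|q-p\|)$. Apply (2) at $p+\tau(q-p)$ to the points $p$ and $q$, and add the results with weights $1-\tau$ and $\tau$. This gives

$$
f(p+\tau(q-p))\leqslant f(p)+\tau\bigl(f(q)-f(p)+2E\bigr)\qquad\text{for }0<\tau<1 .
$$

Hence, for $(q,s)\in C$, the vector $(q-p,\,s-f(p)+2E)$ is tangent to $C$ at $(p,f(p))$. So (1) holds with $c=2$ when $x$ is a boundary point. It is trivial when $x$ is an interior point.

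Let $(F,\Lambda)$ be any description of $C$. By Theorem 3.2(ii), relation (16) holds at a residual set of boundary points $x=(p,f(p))$. At such a point, the convex cone $DF(x)^{-1}T(F(x);\Lambda)$ contains $(0,-1)$. It also contains $T(x;C)\supseteq\{(u,s):s\geqslant\|u\|\}$. So it equals $\mathbb R^n$. Since $(0,-1)\notin T(x;C)$, ACQ fails at $x$, and hence so does EBCQ. Moreover, $DF(x)^{\top}N(F(x);\Lambda)=\{0\}$.

By (2), the $C^1$ function

$$
\varphi(q,s)=s-\langle v_p,q\rangle+\int_0^{2\|q-p\|}\omega(t)\,dt
$$

attains its minimum over $C$ at $x$. Its gradient there is nonzero, so no multiplier exists. Thus (d) fails, and the proof is complete. □

**Remark** The nonconvex sets $\Lambda$ used in disjunctive and semialgebraic optimization do not remove the obstruction. Let $\omega$ not be Hölder, and let $C=\operatorname{epi}f$ be as above. Suppose that $C=F^{-1}(\Lambda)$, where $F$ is $C^1$ and the closed set $\Lambda$ is a countable union of nonempty closed $t^{1/2}$-regular sets $\Lambda_i$. This covers finite unions of closed convex sets. By stratification, it also covers closed semialgebraic sets, which are countable unions of points and smoothly embedded closed balls.

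The closed sets $P_i=\{p:F(p,f(p))\in\Lambda_i\}$ cover $\mathbb R^{n-1}$, so the union of their interiors is dense. By Theorem 2.2, each $\Lambda_i$ has a description $(F_i,\Lambda_i')$ with ACQ everywhere. Apply Theorem 3.2(ii) to $F_i\circ F$ on $\operatorname{int}P_i$, and then use ACQ for $(F_i,\Lambda_i')$. This gives $-\partial_nF(x)\in T(F(x);\Lambda_i)\subseteq T(F(x);\Lambda)$ for residually many $p\in\operatorname{int}P_i$. So ACQ for $(F,\Lambda)$ again fails at a residual set of boundary points.

Finally, the same arguments show that the dimension in Theorem 2.1 has the best possible order as $\alpha\downarrow0$.

**Theorem 3.4** (optimal order of the dimension) *Let $n\geqslant3$ and $0<\gamma\leqslant1/5$. Let $m(n,\gamma)$ be the least $m$ such that every nonempty closed $t^\gamma$-regular set in $\mathbb R^n$ has a description of dimension at most $m$ with ACQ at all its points. Then*

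$$
\frac n{150\gamma}\leqslant\frac{n-2}5\Bigl\lfloor\frac1{5\gamma}\Bigr\rfloor\leqslant m(n,\gamma)\leqslant n\Bigl(2\Bigl\lfloor\frac1\gamma\Bigr\rfloor+1\Bigr)+1\leqslant\frac{3n}\gamma .
$$

*The same bounds hold with EBCQ in place of ACQ.*

**Proof** The integer $\ell=\lfloor1/\gamma\rfloor$ satisfies $\ell(\gamma-\alpha)>1-\gamma$ for small $\alpha>0$. So Theorems 2.1 and 2.2 give the upper bound for EBCQ, and hence for ACQ.

For $\omega(t)=t^\gamma$, condition (9) holds with $J=\lfloor1/(5\gamma)\rfloor$. Thus every $m<(n-2)J/5$ is excluded. Take $f$ from Theorem 3.2. As in the proof of Theorem 3.3, its epigraph is $t^\gamma$-regular, and both qualifications fail somewhere in each of its descriptions of excluded dimension. This gives the lower bound. The two outer inequalities follow from $n\geqslant3$ and $\gamma\leqslant1/5$. □

## 4 Conclusion

For Hölder smooth mappings and finite-dimensional convex sets $\Lambda$, the tangent cones of a feasible set decide whether it can be described with ACQ or EBCQ. One mapping serves all sets with a given Hölder exponent. In dimension at least three, the Hölder moduli are exactly those for which regularity of the set guarantees a qualified $C^1$ description.

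The last statement concerns classes of sets. An individual set without Hölder regularity, such as the graph of a $C^1$ function, may still have a qualified description, and we do not characterize all such sets. Planar sets other than Lipschitz epigraphs are not treated beyond the Hölder case.
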